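# How many spanning trees does span-and-prune need? The Prize Collecting Steiner Tree Problem with an unknown quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** The span-and-prune heuristic for the Prize Collecting Steiner Tree Problem fixes a spanning tree and then extracts its best subtree that meets a prize quota. We study how far this approach can be improved by using $m$ spanning trees, chosen with knowledge of all the data except the quota. For zero penalties and $0<\varepsilon\le 1/4$, let $\alpha(m,\varepsilon)$ be the best factor $\alpha$ such that every instance has $m$ trees that deliver a $1/\alpha$ fraction of any quota at no more than $1+\varepsilon$ times the optimal cost of that quota. We prove that $\alpha(m,\varepsilon)$ equals $\varepsilon^{-1/m}$ up to a factor $O(\log^2(1/\varepsilon))$. Progress then nearly stops: $\alpha(m,\varepsilon)=\Theta(\log(1/(m\varepsilon)))$ whenever $C\log^3(1/\varepsilon)\le m\le 1/(\varepsilon\log(1/\varepsilon))$, where $C$ is an absolute constant. Polylogarithmically many trees achieve a logarithmic factor, but any constant factor requires $\Omega(1/\varepsilon)$ trees. To meet the full quota, $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ trees are necessary as $\varepsilon\to0$, and this many suffice even with nonnegative penalties. The lower bounds hold on outerplanar graphs and use no complexity assumption. The upper bounds are existence results.

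*Keywords:* Steiner tree; Prize quota; Span-and-prune; Worst-case analysis

## 1. Introduction

Many network design problems that are difficult on general graphs become tractable on trees. This suggests selecting a spanning tree first and optimizing within it afterwards. The quality of such a method depends entirely on which solutions survive the first step.

We examine this question for the *Prize Collecting Steiner Tree Problem* (**PCSTP**). An instance consists of a connected undirected graph $G=(V,E)$ with a root, edge costs $c_e\ge0$, and a prize $p_v\ge0$ and a penalty $\gamma_v\ge0$ for each non-root node. A subtree is *rooted* if it contains the root. Given a quota $Q$, one seeks a rooted subtree of total prize at least $Q$ that minimizes its edge cost plus the penalties of the omitted nodes. The case of zero penalties is the *quota problem* (**Q-PCSTP**).

Haouari et al. [1] proposed the *span-and-prune heuristic* (**SPH**), which solves the PCSTP exactly on a minimum spanning tree. They proved that its worst-case ratio is unbounded, and observed that taking the best result over several spanning trees works very well in practice. They also noted that maximizing a revenue-to-cost ratio leads to a sequence of instances differing only in the quota.

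The tree used by SPH does not depend on the quota, and we retain this feature. Some restriction is necessary, since a tree chosen from all the data can simply contain an optimal solution. The restriction also describes a planner who must reserve cable routes before the revenue target is set. We therefore ask what the best $m$ quota-independent trees can guarantee.

Several related questions have been studied. Johnson et al. [2] investigated the quota problem and its budget counterpart. The doubling technique, used by Blum et al. [3] and by Lin et al. [4] for the incremental $k$-minimum spanning tree problem, gives one tree that meets every quota within a factor 4 of the optimal cost. Interleaving several geometric sequences is a known refinement in online bidding; see Angelopoulos and Kamali [5]. Disser et al. [6] sought an ordering of the edges whose prefixes collect a large prize for every budget. They showed that this is impossible without exceeding the budget, and obtained constant factors with an additive overrun proportional to the eccentricity of the root. Their examples on trees give no lower bound in our setting, where a tree instance is solved exactly. Universal Steiner trees, studied by Jia et al. [7] and Busch et al. [8], are chosen without knowing the terminals, and must lose at least a logarithmic factor in cost. To our knowledge, the trade-off between the number of trees, a small relative cost overrun, and the collected prize has not been determined.

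Table 1 summarizes our results. The *loss* $\alpha(m,\varepsilon)$ is the factor by which the collected prize may fall short of the quota when the cost must be within $1+\varepsilon$ of optimal. The second row shows a long plateau: about $\log^3(1/\varepsilon)$ trees are as good, up to a constant factor, as $\varepsilon^{-0.99}$ trees.

**Table 1.** Worst-case loss for the Q-PCSTP, $0<\varepsilon\le1/4$.

| Number of trees | Result | Propositions |
|---|---|---|
| Any $m\ge1$ | $\varepsilon^{-1/m}/16\le\alpha\le O(\varepsilon^{-1/m}\log^2(1/\varepsilon))$ | 2, 8 |
| $C\log^3(1/\varepsilon)\le m\le 1/(\varepsilon\log(1/\varepsilon))$ | $\alpha=\Theta(\log(1/(m\varepsilon)))$ | 3, 8 |
| $m=(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ | Threshold for $\alpha=1$ | 4, 5 |

Section 2 gives the definitions and two elementary tools. Section 3 constructs the instances that force a large loss. Section 4 treats the full quota, and Section 5 builds the trees that attain the upper bounds. Section 6 lists the remaining gaps.

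## 2. Quota-independent spanning trees

### 2.1. The loss of a family of trees

For a subgraph $F$, let $c(F)$ be its edge cost and $p(F)$ its prize. Let $d(v)$ be the distance from the root to $v$ in $G$, and put $d(F)=\min_{v\in F}d(v)$. For a rooted subtree $T$, let $d_T(v)$ be the length of the *root path* of $v$ in $T$. Let $T[U]$ be the smallest rooted subtree of $T$ containing the nodes of $U$. The symbol $\log$ denotes the logarithm to base 2, and the constants implied in the propositions are absolute.

Denote by $Z^*(Q)$ the optimal value on $G$, and by $Z_T(Q)$ the optimal value on a spanning tree $T$. A family $\mathcal T$ of spanning trees has *loss at most $\alpha$ at precision $\varepsilon$* if

$$\min_{T\in\mathcal T}Z_T(Q/\alpha)\le(1+\varepsilon)Z^*(Q)\qquad\text{for all }0\le Q\le p(V).\tag{1}$$

We define $\alpha(m,\varepsilon)$ as the infimum of the numbers $\alpha\ge1$ such that every Q-PCSTP instance has such a family of at most $m$ trees. The family may depend on the graph, the costs, the prizes and $\varepsilon$. We assume throughout that $0<\varepsilon\le1/4$.

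We say that a family *offers $\pi$ at cost $b$* if one of its trees has a rooted subtree $F$ with $p(F)\ge\pi$ and $c(F)\le b$. With zero penalties, (1) is equivalent to the following condition: for every rooted subtree $S$ of $G$, the family offers $p(S)/\alpha$ at cost $(1+\varepsilon)c(S)$. Our results therefore also describe the budget problem of [2] with an unknown budget.

### 2.2. Joining and splitting trees

Let $F_1,\dots,F_r$ be rooted subtrees, the last of which is spanning. In their *ordered union*, each non-root node takes its parent from the first $F_i$ that contains it. As we follow parents, this index never increases, and while it stays constant we move towards the root of one tree. Hence the ordered union is a spanning tree $T$, and

$$T[F_i]\subseteq F_1\cup\dots\cup F_i.\tag{2}$$

**Proposition 1.** *Let $S$ be a tree of cost $B$, and let $\Delta>0$.*

*(a) The nodes of $S$ can be covered by at most $2B/\Delta+1$ subtrees, each of cost at most $\Delta$.*

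*Suppose further that $S$ is rooted, and put $\sigma(v)=B-d_S(v)$.*

*(b) The nodes with $\sigma(v)\le\Delta$ lie in one subtree of cost at most $2\Delta$.*

*(c) The nodes with $\sigma(v)\ge2\Delta$ can be covered by at most two rooted subtrees, each of cost at most $B-\Delta$.*

**Proof.** (a) Traverse $S$ by a closed walk of length $2B$. Group the nodes according to the interval $[i\Delta,(i+1)\Delta)$ in which they are first visited. Each group is spanned by a portion of the walk of length at most $\Delta$.

(b) Suppose that the set is nonempty. Let $v$ be a member, and let $a$ be the lowest common ancestor of the set. In the smallest subtree spanning the set, the edges off the root path of $v$ cost at most $\sigma(v)\le\Delta$. The other edges form the path from $a$ to $v$. The root path of some member $v'$ uses none of these edges, so they cost at most $\sigma(v')\le\Delta$.

(c) List these nodes as $v_1,\dots,v_r$ in depth-first preorder. Let $i$ be the first index with $c(S[\{v_1,\dots,v_i\}])>B-\Delta$. If there is no such index, one subtree suffices. Otherwise, take $S[\{v_1,\dots,v_{i-1}\}]$ and $S[\{v_i,\dots,v_r\}]$. The first is cheap enough by the choice of $i$. The second shares only the root path of $v_i$ with $S[\{v_1,\dots,v_i\}]$, so it costs at most $(B-2\Delta)+\Delta$. ■

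## 3. Worst-case instances

Both constructions in this section have zero penalties and consist of an ordered list of gadgets. The prize nodes of a gadget all have the same positive prize. This prize is at least $M$ times the total prize of the earlier gadgets, where $M$ is sufficiently large. All other nodes have zero prize.

### 3.1. A hierarchy of fans

The first construction uses the conflict between short root paths and low total cost that underlies the examples of Khuller et al. [9]. We nest this conflict so that each level disqualifies one tree.

**Proposition 2.** *For every $m\ge1$, we have $\alpha(m,\varepsilon)\ge\varepsilon^{-1/m}/16$, even on outerplanar graphs.*

**Proof.** Put $K=\lfloor\varepsilon^{-1/m}/8\rfloor$. The claim is trivial if $K\le1$. We assume that $K\ge2$ and prove that $\alpha(m,\varepsilon)\ge K$.

*The instance.* There is one gadget for each word $a$ over $\{1,\dots,K\}$ of length $|a|\le m$. Order the words by nondecreasing length, and put $s_a=2K^{m-|a|}$. Starting from 0, assign consecutive intervals of length $2s_a$ to the words, and let $h_a$ be the midpoint of the interval of $a$. The intervals have total length

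$$4(m+1)K^m\le(8K)^m\le1/\varepsilon.\tag{3}$$

Gadget $a$ is attached to a node $g_a$, which is the root when $a$ is empty.

- If $|a|<m$, its prize nodes are $g_{a1},\dots,g_{aK}$. They are joined in a path by edges of cost $s_a/K$.
- If $|a|=m$, it has a single prize node.

Each prize node of gadget $a$ is joined to $g_a$ by a *spoke* of cost $h_a-d(g_a)\ge s_a$. Thus these nodes are at distance $h_a$ from the root. Every block of the graph is a fan or an edge, so the graph is outerplanar.

*Serving a gadget.* All prizes of gadget $a$ can be collected at cost at most $h_a+s_a-2$. By (3), the permitted overrun is at most 1. A rooted subtree of cost less than $h_a+s_a$ reaches no prize of a later gadget, and contains at most one spoke of gadget $a$.

Consider a family with loss at most a fixed $\alpha<K$. For large $M$, some tree $T$ of the family has a rooted subtree of cost less than $h_a+s_a$ containing at least two prize nodes of gadget $a$, or its only prize node if $|a|=m$. We say that $T$ *serves* $a$.

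Suppose that $T$ serves $a$ and $|a|<m$. Since only one spoke is used, some node $g_{ai}$ satisfies

$$d_T(g_{ai})\ge h_a+s_a/K=h_a+s_{ai}.$$

For every word $b$ with prefix $ai$, the prize nodes of gadget $b$ are then at distance at least $h_b+s_{ai}\ge h_b+s_b$ in $T$. Hence $T$ serves no such $b$.

Starting with the empty word and repeating this argument, we obtain $m+1$ words served by distinct trees. The family therefore has more than $m$ members. ■

### 3.2. A chain of triangles

Proposition 2 gives nothing once $m$ exceeds $\log(1/\varepsilon)$. A different obstruction persists much longer. Prizes at different length scales can be collected together only by slightly lengthening a root path, and these small increases accumulate in a tree.

**Proposition 3.** *For every $m\ge1$, we have $\alpha(m,\varepsilon)\ge\frac1{12}\log\frac1{m\varepsilon}$, even when $G$ is a chain of triangles.*

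**Proof.** Put $k=\lfloor\frac16\log\frac1{m\varepsilon}\rfloor$. The claim is trivial if $k\le1$. We assume that $k\ge2$ and prove that $\alpha(m,\varepsilon)\ge k$. Define

$$A=(k+2)3^k,\qquad N=mA+1,\qquad \lambda_j=(k+2)3^{k-j}\quad(1\le j\le k).$$

Then $NA\le2mA^2\le m\,64^k\le1/\varepsilon$, and

$$\lambda_j=2\sum_{l>j}\lambda_l+k+2.\tag{4}$$

*The instance.* A gadget consists of $k$ triangles in series. Triangle $j$ joins its entry to its exit both by a direct edge of cost $2\lambda_j$ and by a two-edge detour through a prize node. The detour edges cost $\lambda_j$ and $\lambda_j+1$. The direct edges of a gadget have total cost $\Lambda=A-k-2$. The graph consists of $N$ gadgets in series, starting at the root.

*Serving a gadget.* Consider a gadget whose entry is at distance $h$. Following direct edges to this entry and then taking all $k$ detours costs $h+\Lambda+k\le1/\varepsilon$. The permitted cost is therefore at most

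$$h+\Lambda+k+1.\tag{5}$$

Since $\lambda_1>k+1$, no prize of a later gadget can be reached at this cost. Consider a family with loss at most a fixed $\alpha<k$. For large $M$, one of its trees $T$ must collect at least two prizes of the gadget within the cost (5). We say that $T$ *serves* the gadget.

Call a triangle *open* in $T$ if its direct edge is not in $T$. Suppose that the two prizes belong to triangles $j<j'$, and that triangle $j$ is not open. Its prize node is then a leaf of $T$. The subtree must pay both for this leaf and for crossing triangle $j$. By (4), it costs at least

$$h+2\sum_{l\le j}\lambda_l+\lambda_j=h+\Lambda+k+2,$$

which exceeds (5). Thus every gadget served by $T$ contains an open triangle.

*Counting.* Each open triangle lengthens by 1 the path in $T$ to every later gadget. After $A$ served gadgets, merely reaching a later entry at distance $h$ costs at least $h+A$, which exceeds (5). Each tree therefore serves at most $A$ gadgets, and $m$ trees cannot serve all $mA+1$. ■

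In particular, a loss of at most $\alpha$ requires at least $2^{-12\alpha}/\varepsilon$ trees.

**Remark 1.** The iterated SPH of [1] obtains its trees from Lagrange multipliers that depend on $Q$. Our bounds apply to any pool of such trees that is reused across quotas. They do not apply to a method that generates new trees for each quota.

## 4. Meeting the full quota

### 4.1. A lower bound from nested paths

We now construct many quotas of which no two can share a tree. The instance is a recursive version of the cycle example used for two-level Steiner trees by Ahmed et al. [10].

**Proposition 4.** *There is an outerplanar Q-PCSTP instance on which every family satisfying (1) with $\alpha=1$ has more than $\ln(1/(2\varepsilon))/(\varepsilon+3\varepsilon^2)$ trees.*

**Proof.** Put $q=1+\varepsilon+3\varepsilon^2$ and $N=1+\lfloor\ln(1/(2\varepsilon))/\ln q\rfloor$. We have

$$\varepsilon\Big(r+\frac1{r-1}\Big)<1\qquad\text{for }q\le r\le\frac1{2\varepsilon}.\tag{6}$$

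Indeed, the left side is convex in $r$. At $r=q$, the inequality reduces to $q(1+3\varepsilon)<3$, which holds for $\varepsilon\le1/4$. At $r=1/(2\varepsilon)$, the left side is at most $3/4$.

Let $M$ be a large integer. For $1\le j\le N$, let $V_j$ be the set of multiples of $M^{-j}$ in $[0,1]$. The node set is $V_N$, and the root is the point 0. Join consecutive points of $V_j$ by edges of *class $j$* and cost $q^jM^{-j}$. The intervals spanned by the edges do not cross, so the graph is outerplanar.

Choose the prizes so that, for every $j$, each non-root node of $V_j$ has more prize than all of $V\setminus V_j$. The quota $Q_j=p(V_j)$ then forces a solution to contain $V_j$. Moreover, $Z^*(Q_j)\le q^j$.

Fix a spanning tree $T$ and put $H_j=T[V_j]$, so that $Z_T(Q_j)=c(H_j)$. We claim that the edges of $H_j$ of class at least $j$ cover a subset of $[0,1]$ of length at least $1-2/M$. There are at most $2M^{j-1}$ edges of smaller class. Deleting them from $H_j$ leaves at most $2M^{j-1}+1$ components, each covering an interval or a point. These sets together contain $V_j$. They therefore leave at most $2M^{j-1}$ gaps, each of length at most $M^{-j}$, which proves the claim.

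Let $i<j$ and $r=q^{j-i}$. Let $\theta$ be the length covered by the edges of $H_i$ of class at least $j$. The edges of $H_i$ of classes $i,\dots,j-1$ cover a length of at least $1-\theta-2/M$. Since $H_i\subseteq H_j$,

$$c(H_i)\ge q^j\theta+q^i(1-\theta-2/M),\qquad c(H_j)\ge q^j(1-2/M)+q^i(1-\theta-2/M).$$

If $T$ is within $1+\varepsilon$ of optimal for both $Q_i$ and $Q_j$, it follows that

$$\theta\le\frac{\varepsilon+2/M}{r-1},\qquad 1-\theta\le r(\varepsilon+2/M)+2/M.$$

For large $M$, the sum of these inequalities contradicts (6). Hence the $N$ quotas require $N$ distinct trees. The result follows from $\ln q\le\varepsilon+3\varepsilon^2$. ■

### 4.2. Interleaved doubling

The matching upper bound adapts the known doubling and interleaving arguments [3–5]. We include the proof because it allows penalties and is needed in Section 5.

**Proposition 5.** *Every PCSTP instance with nonnegative penalties has a family $\mathcal T$ of at most $m$ spanning trees such that $\min_{T\in\mathcal T}Z_T(Q)\le(1+\varepsilon_m)Z^*(Q)$ for every feasible $Q$, where*

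$$1+\varepsilon_m=(1+1/m)(m+1)^{1/m}.$$

**Proof.** Put $x=(m+1)^{1/m}$. Let $F_i$ have maximum prize among the rooted subtrees of objective value at most $x^i$, whenever one exists. Let $i$ run over a finite range that starts below all positive objective values and ends above them. For each residue modulo $m$, form the ordered union of the corresponding $F_i$ in increasing order, followed by any spanning tree.

If $Z^*(Q)=0$, the first $F_i$ is optimal and lies in one of these trees. Otherwise, take the least $i$ with $x^i\ge Z^*(Q)$, and let $T$ be the tree of its residue. The subtree $T[F_i]$ meets the quota and incurs no more penalty than $F_i$. By (2), its objective value is at most

$$x^i(1+x^{-m}+x^{-2m}+\cdots)\le x(1+1/m)Z^*(Q).\qquad■$$

Since $\varepsilon_m=(1+o(1))\ln m/m$, Propositions 4 and 5 show that the number of trees needed for the full quota is $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$.

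## 5. Constructing small families of trees

In this section the penalties are zero. We may assume that all edge costs are positive. Indeed, we can contract the zero-cost components and add up their prizes, and later expand each component by a zero-cost spanning tree. A resulting prize at the root does not affect the arguments.

We will split an optimal solution into parts that are inexpensive to reach and parts that are small compared with their distance from the root. We first show how to preserve parts of the second kind.

### 5.1. Thin subtrees and lanes

Fix $0<\eta\le1/2$. A subtree $R$ of $G$ is *$\eta$-thin* if $d(R)>0$ and $c(R)\le\eta\,d(R)$.

Select *pieces* $R_1,R_2,\dots$ as follows, writing $D_j=d(R_j)$. The piece $R_1$ is an $\eta$-thin subtree of maximum prize. The piece $R_{j+1}$ has maximum prize among the $\eta$-thin subtrees $R$ with $(1+\eta)d(R)<D_j$. The selection stops when no candidate remains.

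The nodes of $R_j$ have distances in $[D_j,(1+\eta)D_j]$. These intervals are pairwise disjoint and decrease with $j$. Summing a geometric series gives

$$\sum_{j:\,D_j\le D}c(R_j)\le2D\qquad\text{for all }D>0.\tag{7}$$

For any $\eta$-thin $R$, the last step $j$ at which $R$ was a candidate satisfies

$$p(R_j)\ge p(R),\qquad D_j\le(1+\eta)d(R).\tag{8}$$

Fix a shortest-path tree, and call its root paths *lanes*. Take any subfamily of the pieces, and choose for each member $R_j$ a lane $L_j$ that meets it. Let $x_j$ and $y_j$ be the nodes of $R_j\cap L_j$ nearest to and farthest from the root, respectively. We *hang $R_j$ on $L_j$* by giving each node of $R_j\setminus L_j$ a new parent, namely its neighbor on the path to $x_j$ in $R_j$. These parent edges are called *special*. All other nodes keep their shortest-path parents.

The result is a spanning tree. From a node of $R_j$, the parents lead within $R_j$ to $L_j$, and then along $L_j$ to $x_j$. No other piece interferes, because the distance intervals are disjoint. After $x_j$, the walk follows $L_j$ to the root or to a hung piece of larger index, so it terminates.

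Every non-special parent edge decreases $d$ by exactly its cost. Hence a root path from $v$ whose special edges have total cost $z$ has length at most

$$d(v)+2z.\tag{9}$$

Let $H_j$ be the smallest rooted subtree of the resulting tree that contains the nodes of $R_j$. It consists of edges of $R_j$ and the root path of $y_j$. If $z_j$ is the cost of the special edges on the root path of $x_j$, then

$$c(H_j)\le(1+2\eta)D_j+2z_j.\tag{10}$$

It remains to choose the lanes so that every $z_j$ is small.

### 5.2. A single tree

The next proof uses a weighted form of the heavy-path argument of Sleator and Tarjan [11]. The weights make the bound independent of the number of pieces.

**Proposition 6.** *There is a spanning tree $T$ with the following properties.*

*(a) For every $\eta$-thin subtree $R$, it offers $p(R)$ at cost $(1+O(\eta\log(1/\eta)))\,d(R)$.*

*(b) For every rooted subtree $S$, it offers $\Omega(\eta/\log(1/\eta))\,p(S)$ at cost $20\,c(S)$.*

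**Proof.** *Step 1: choosing the lanes.* Process all pieces in increasing order of index. Once $x_i$ is known, let $\varphi(i)$ be the first index $j>i$ such that the lane from $x_i$ meets $R_j$, if there is one. We then call $i$ a *child* of $j$. The children of $j$ are known when $j$ is processed. Define

$$w(j)=\frac1{D_j}+\sum_{i:\,\varphi(i)=j}w(i).$$

Then

$$w(j)\le\sum_{l\le j}\frac1{D_l}\le\frac2{\eta D_j}.\tag{11}$$

If $j$ has children, choose one of maximum weight, call it *heavy*, and let $L_j$ be the lane from its node $x_i$. The other children are *light*. If $j$ has no children, choose any lane meeting $R_j$. Let $T_0$ be the tree obtained by hanging all pieces, and put $H_j=T_0[R_j]$.

The root path of $x_i$ in $T_0$ visits $x_{\varphi(i)},x_{\varphi(\varphi(i))},\dots$ in turn. A step from a heavy child uses no special edge. A step from a light child into $R_j$ uses special edges of total cost at most $\eta D_j$, and at least doubles $w$. If the $r$-th light step enters $R_j$, then (11) gives $2^r/D_i\le2/(\eta D_j)$. Consequently,

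$$z_i\le\eta D_i\sum_{r\ge1}\min\{1,2^{1-r}/\eta\}\le\eta D_i\big(\log(1/\eta)+3\big).\tag{12}$$

*Step 2: adding rooted solutions.* Let $S_i$ be a rooted subtree of maximum prize among those of cost at most $2^i$. Here $i$ runs over a finite range, with $2^i$ starting below the smallest edge cost and ending above the total edge cost. Give $S_i$ the key $2^i$ and $H_j$ the key $\eta D_j$. Let $T$ be the ordered union of all these trees by nondecreasing key, followed by $T_0$.

Fix $i$. Let $a_i\le2^{i+1}$ be the maximum of $2^i$ and the distances of all nodes in pieces with $D_j\le2^i$. Put $Y_i=\{v:d(v)\le a_i\}$. This set contains every piece with $D_j\le2^i$ and meets no other piece. It is therefore closed under taking parents in $T_0$. It also contains $S_l$ for all $l\le i$.

It follows that the root path in $T$ of a node $v\in S_i$ stays in $Y_i$. Regard the parent edges taken from the trees $S_l$ as special too. Those with $l\le i$ cost at most $2\cdot2^i$ in total. By (7), the pieces in $Y_i$ also cost at most $2\cdot2^i$. Thus (9) yields

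$$d_T(v)\le9\cdot2^i\qquad\text{for all }v\in S_i.\tag{13}$$

*Step 3: property (a).* Every $S_l$ preceding $H_j$ lies within distance $\eta D_j$ of the root. Hence the paths from the nodes of $R_j$ to $x_j$ are the same in $T$ as in $T_0$. From $x_j$, the root path in $T$ follows $T_0$ until it reaches the root or a node of some $S_l$ with $2^l\le\eta D_j$. By (13),

$$c(T[R_j])\le c(H_j)+9\eta D_j.$$

Together with (8), (10) and (12), this proves (a).

*Step 4: property (b).* We may assume that $c(S)>0$. Take the least $i$ with $2^i\ge c(S)$, so that $p(S_i)\ge p(S)$.

The special edges of $T[S_i]$ cost at most $4\cdot2^i$. Its remaining edges lie inside $Y_i$, on the $T_0$-root paths of nodes $y_j$ with $D_j\le2^i/\eta$. By (7) and (9), the part of such a path inside $Y_i$ has length at most $6\min\{D_j,2^i\}$. Consecutive values of $D_j$ differ by a factor greater than $1+\eta$, so

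$$c(T[S_i])\le4\cdot2^i+6\sum_{j:\,D_j\le2^i/\eta}\min\{D_j,2^i\}=O\big(\eta^{-1}\log(1/\eta)\big)\,2^i.$$

By Proposition 1(a), the nodes of $T[S_i]$ are covered by $O(\eta^{-1}\log(1/\eta))$ subtrees of cost at most $2^i$. Take one of largest prize and connect it to the root in $T$. By (13), the total cost is at most $10\cdot2^i\le20\,c(S)$. ■

### 5.3. Polylogarithmically many trees

Additional trees remove the logarithm from Proposition 6(a). We isolate one lane per piece by sampling at geometrically decreasing rates, an idea used for radio broadcasting by Bar-Yehuda et al. [12].

**Proposition 7.** *There is a family of $O(\log^2(1/\eta))$ spanning trees that offers $p(R)$ at cost $(1+O(\eta))\,d(R)$ for every $\eta$-thin subtree $R$.*

**Proof.** For each integer $b$, let block $b$ consist of the pieces with $\eta^{-b}\le D_j<\eta^{-b-1}$. Consider a nonempty block. It has $N=O(\eta^{-2})$ pieces. List one lane through each piece, retaining repetitions.

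Choose $a$ uniformly from $\{1,\dots,\lfloor\log N\rfloor+1\}$, and sample each listed lane independently with probability $2^{-a}$. Suppose that a piece meets $\nu$ listed lanes, where $1\le\nu\le N$. For the value of $a$ with $2^{a-1}\le\nu<2^a$, it meets exactly one sampled lane with probability

$$\nu2^{-a}(1-2^{-a})^{\nu-1}\ge\frac1{2e}.$$

Thus a sample *isolates* the piece with probability $\Omega(1/\log(2N))$. By independent repetition and a union bound, there are $\ell=O(\log^2(1/\eta))$ samples such that every piece of the block is isolated by at least one. Fix such samples for every block, with a common value of $\ell$.

Build one tree for each parity and each $s\in\{1,\dots,\ell\}$. In every block of that parity, take the pieces isolated by its $s$-th sample, and hang each on its unique sampled lane.

Suppose that $R_j$ is hung in this tree. Any other hung piece of the same block that meets $L_j$ is also hung on $L_j$, and so changes no parent along that lane. The special edges on the root path of $x_j$ therefore belong to pieces at least two blocks lower. These pieces satisfy $D_l\le\eta D_j$, so (7) gives $z_j\le2\eta D_j$. By (10), $c(H_j)\le(1+6\eta)D_j$. The result follows from (8). ■

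### 5.4. Worst-case performance

**Proposition 8.** *For the Q-PCSTP, the following bounds hold.*

*(a) For every $m\ge1$, we have $\alpha(m,\varepsilon)=O(\varepsilon^{-1/m}\log^2(1/\varepsilon))$.*

*(b) There is an absolute constant $C$ such that, for $m\ge C\log^3(1/\varepsilon)$,*

$$\alpha(m,\varepsilon)=O\Big(\log\Big(2+\frac{\log m}{m\varepsilon}\Big)\Big).$$

**Proof.** Let $S$ be a rooted subtree of cost $B>0$, and put $\sigma(v)=B-d_S(v)$. The families constructed below do not depend on $S$. Let $\pi$ be the largest prize that the family offers at cost $(1+\varepsilon)B$. We bound $p(S)$ in terms of $\pi$.

*Near and far nodes.* Call $v\in S$ *near* if $d(v)\le B/40$, and *far* otherwise. Apply Proposition 1(a) with $\Delta=B/40$, and connect each part containing a near node to the root by a shortest path. This covers the near nodes by at most 81 rooted subtrees of $G$, each of cost at most $B/20$.

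For $\varepsilon\le\delta\le1$ and $K\ge2$, let $U(\delta,K)$ be the set of far nodes satisfying

$$\delta B\le\sigma(v)+\varepsilon B\le K\delta B.$$

By Proposition 1(b) and (a), this set is covered by at most $320K\delta/\eta+1$ subtrees of cost at most $\eta B/80$. We keep only those that meet the set. Each such subtree $R$ satisfies

$$B/80\le d(R)\le\min\{B,(1+\varepsilon-\delta)B\}.$$

In particular, $R$ is $\eta$-thin and $(1+\delta)d(R)\le(1+\varepsilon)B$. Hence, if the family offers the prize of every $\eta$-thin subtree $R$ at cost $(1+\delta)d(R)$, then

$$p(U(\delta,K))\le(320K\delta/\eta+1)\,\pi.\tag{14}$$

*Part (a).* Put $k=\min\{m,\lfloor\log(2/\varepsilon)\rfloor\}$ and $K=(2/\varepsilon)^{1/k}$. Then $2\le K\le4\varepsilon^{-1/m}$. For $t=0,\dots,k-1$, let

$$\delta_t=\varepsilon K^t,\qquad\eta_t=\frac{\delta_t}{C_1\log(2/\delta_t)},$$

and take the tree of Proposition 6 with parameter $\eta_t$. For a sufficiently large absolute constant $C_1$, Proposition 6(a) shows that (14) applies to $(\delta_t,\eta_t)$.

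The sets $U(\delta_t,K)$ cover all far nodes, whose prize is therefore $O(kK\log(1/\varepsilon))\,\pi$. For the near nodes, apply Proposition 6(b) to the last tree, for which $\delta_{k-1}=2/K$. Their prize is $O(K\log^2K)\,\pi$. Since $k$ and $\log K$ are both $O(\log(1/\varepsilon))$, part (a) follows.

*Part (b).* First take the $\lfloor m/2\rfloor$ trees of Proposition 5. Their precision is $\varepsilon'=O(\log m/m)$, which is at most $1/4$ when $C$ is large. Every rooted subtree of cost at most $(1-\varepsilon')B$ then has prize at most $\pi$. Thus the near nodes have prize at most $81\pi$. By Proposition 1(c), the nodes with $\sigma(v)\ge2\varepsilon'B$ have prize at most $2\pi$.

The remaining nodes are covered by the sets $U(\delta_t,2)$, where now

$$\delta_t=2^t\varepsilon,\qquad0\le t\le\lfloor\log(1+2\varepsilon'/\varepsilon)\rfloor.$$

For each $t$, add the trees of Proposition 7 with $\eta=\delta_t/C_2$, where $C_2$ is a sufficiently large absolute constant. This adds $O(\log^3(1/\varepsilon))$ trees in total, which is at most $m/2$ when $C$ is large. By (14), each set has prize $O(\pi)$. Summing over $t$ proves (b). ■

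If $m\le1/(\varepsilon\log(1/\varepsilon))$, then $\log m\le1/(m\varepsilon)$ and $1/(m\varepsilon)\ge2$. In this range, the bound in Proposition 8(b) is $O(\log(1/(m\varepsilon)))$. It matches Proposition 3 and gives the second row of Table 1.

## 6. Conclusion

We have bounded the performance of the best span-and-prune method whose trees are fixed before the quota is known. For zero penalties, its loss first falls like $\varepsilon^{-1/m}$, up to logarithmic factors. It then remains of order $\log(1/(m\varepsilon))$ over a wide range of $m$, and the full quota is reached only with about $\varepsilon^{-1}\ln(1/\varepsilon)$ trees. Each regime is forced by an outerplanar example, and none of the upper bounds depends on the size of the graph or the range of the data.

Several questions remain. For fixed $m$, our bounds differ by a factor $O(\log^2(1/\varepsilon))$. Our constructions use optimal solutions of $\mathcal{NP}$-hard subproblems, and we have not given polynomial-time versions. The upper bounds of Section 5 do not cover penalties. Finally, the worst-case instances use prizes of widely different magnitudes, so it would be useful to determine the loss as a function of the total prize when the prizes are small integers.

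## References

[1] M. Haouari, S.B. Layeb, H.D. Sherali, Algorithmic expedients for the Prize Collecting Steiner Tree Problem, Discrete Optimization 7 (2010) 32–47.

[2] D.S. Johnson, M. Minkoff, S. Phillips, The prize collecting Steiner tree problem: Theory and practice, in: Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms, 2000, pp. 760–769.

[3] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, M. Sudan, The minimum latency problem, in: Proceedings of the 26th ACM Symposium on Theory of Computing, 1994, pp. 163–171.

[4] G. Lin, C. Nagarajan, R. Rajaraman, D.P. Williamson, A general approach for incremental approximation and hierarchical clustering, SIAM Journal on Computing 39 (2010) 3633–3669.

[5] S. Angelopoulos, S. Kamali, Rényi-Ulam games and online computation with imperfect advice, arXiv:2301.01631, 2023.

[6] Y. Disser, S.M. Griesbach, M. Klimm, A. Lutz, Bicriterial approximation for the incremental prize-collecting Steiner-tree problem, arXiv:2407.04447, 2024.

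[7] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram, Universal approximations for TSP, Steiner tree, and set cover, in: Proceedings of the 37th ACM Symposium on Theory of Computing, 2005, pp. 386–395.

[8] C. Busch, D.Q. Chen, A. Filtser, D. Hathcock, D.E. Hershkowitz, R. Rajaraman, One tree to rule them all: Poly-logarithmic universal Steiner tree, arXiv:2308.01199, 2023.

[9] S. Khuller, B. Raghavachari, N. Young, Balancing minimum spanning trees and shortest-path trees, Algorithmica 14 (1995) 305–321.

[10] R. Ahmed, P. Angelini, F. Darabi Sahneh, A. Efrat, D. Glickenstein, M. Gronemann, N. Heinsohn, S.G. Kobourov, R. Spence, J. Watkins, A. Wolff, Multi-level Steiner trees, arXiv:1804.02627, 2018.

[11] D.D. Sleator, R.E. Tarjan, A data structure for dynamic trees, Journal of Computer and System Sciences 26 (1983) 362–391.

[12] R. Bar-Yehuda, O. Goldreich, A. Itai, On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization, Journal of Computer and System Sciences 45 (1992) 104–126.
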